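\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}[1]{\mathrm{E}\left[#1\right]}
\newcommand{\Gr}[1]{\langle #1\rangle}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Dithered Scalar Lattices Achieve the Low-Distortion Rate Region for Gaussian Tree Sources with an Arbitrary Common Offset}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $K$ encoders observes a Gaussian signal plus a common offset. The offset is arbitrary and no terminal knows it. A decoder reconstructs all differences of the observations under weighted mean square error. The complete rate region is determined for every $K$ if the signals have a tree covariance and the distortion is below a positive threshold that depends on the model. It is the limiting Berger-Tung region with the bound on the total rate deleted, and it is achieved by scalar lattices with a modulo operator, dithering, and probabilistic shaping. The low-distortion converse holds for every positive definite covariance matrix, and for strong Gaussian interference in any subspace that contains no coordinate axis. For independent signals of variance $\sigma^2$ and distortion $\cD\le\sigma^2/7$, the minimum sum rate is $\frac K2\log\frac{\sigma^2}{\cD}+\frac{K\log K}{2(K-1)}$.
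\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
Wyner-Ziv (WZ) coding~\cite{WZ} of $X=Y+Z$ with Gaussian $Z$ can be implemented with nested lattices~\cite{ZSE}. \c{S}ener et al.~\cite{Sener25} showed that a scalar lattice with a modulo operator, dithering, and probabilistic shaping suffices. Both structures are insensitive to the statistics of $Y$, which the decoder subtracts modulo the lattice. We study what can be done if \emph{no} terminal has $Y$. Encoder $k$ observes $X_k=Y+Z_k$, $k=1,\dots,K$, and the decoder wants all differences $X_k-X_l$. For example, $Y$ might be a jammer, a common sensor drift, or a dither kept secret from the decoder. The messages must then serve as side information for each other.

One approach is Berger-Tung (BT) coding~\cite{Berger,Tung}; see~\cite{Sener26} for a version with scalar lattices. BT coding is optimal for reconstructing two Gaussian sources~\cite{WTV}, and for more sources under suitable conditions~\cite{WCW,Oohama}. However, it describes $Y$, so its sum rate is unbounded in the power of $Y$; see~\cite{TVW}.

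A second approach lets the encoders share a linear code~\cite{KM}. Krithivasan and Pradhan~\cite{KP} used nested lattices to convey one linear function of Gaussian sources. For two sources, the outer bounds in~\cite{Wagner,MT,YX} leave a bounded gap. Integer-forcing~\cite{OE} recovers several integer combinations by decoding them separately. We know of no exact rate region for $K\ge3$ encoders that must convey several functions while cancelling an unknown signal.

The purpose of this paper is to find such a region at small distortion. We first show that every BT bound that stays finite for strong interference is necessary, with Gaussian test channels. The difficulty is that the decoder does not learn the sources, so the usual bound on their conditional entropy is useless. We replace the sources by scores of the messages. We then show that the structure of~\cite{Sener25} with joint decoding meets all $2^K-2$ bounds if the $Z_k$ have a tree covariance. This class includes independent signals with any variances and samples of a random walk.

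This paper is organized as follows. Sec.~\ref{sec:prelim} gives the model and states the results. Sec.~\ref{sec:inner} analyzes the scalar lattice scheme. Sec.~\ref{sec:outer} proves the outer bounds. Sec.~\ref{sec:concl} concludes the paper.

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
Logarithms are natural. Let $\cK=\{1,\dots,K\}$ with $K\ge2$, and let $\bm 1$ be the all-ones vector. For $\cS\subseteq\cK$ we write $R(\cS)=\sum_{k\in\cS}R_k$. A matrix $Q$ has the blocks $Q_{\cS\cB}$ and the principal submatrices $Q_\cS$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The operator mod $A$ maps each entry to $[-A/2,A/2)$.

A string of $n$ vectors is a matrix $\bm X$ with $n$ columns, and we set $\Gr{\bm X}=\frac1n\E{\bm X\bm X^T}$. If $\bm X$ is viewed as one long vector, a matrix $Q$ acting on its columns is identified with $Q\otimes I_n$.

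\subsection{Source Model}
Let $\cV\subset\mathbb R^K$ be a subspace that contains no coordinate axis. Encoder $k$ observes $n$ samples of the $k$-th entry of
\begin{align}
 \bm X=\bm Y+\bm Z,\qquad \bm Y\in\cV .
\end{align}
The $\bm Z$ are independent and identically distributed (i.i.d.) as $\mathcal N(0,Q)$ with $Q\succ0$, and they are independent of the string of $\bm Y$. A \emph{common offset} means $\cV=\spn(\bm 1)$. \emph{Gaussian interference of power $P$} means that the $\bm Y$ are i.i.d. $\mathcal N(0,P\,\Pi_\cV)$, where $\Pi_\cV$ is the orthogonal projection onto $\cV$.

Encoder $k$ sends a message $W_k$ with at most $e^{nR_k}$ values, and the terminals may share randomness. The distortion is the time average of $\mathrm E[(\bm X-\hat{\bm X})^T\Gamma(\bm X-\hat{\bm X})]$, where $\Gamma\succeq0$ has kernel exactly $\cV$. For a common offset, an example is any positively weighted sum of the squared errors of all $X_k-X_l$. A tuple $\bm R$ is achievable at distortion $\cD$ if, for all $\epsilon>0$, some code has rates $R_k+\epsilon$ and distortion at most $\cD+\epsilon$.

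We call $Q$ a \emph{tree covariance} if the encoders are nodes of a rooted tree with independent Gaussian variables on its edges, and $Z_k$ is the sum of these along the path from the root to $k$. A star gives independent $Z_k$, and a path gives a random walk.

\subsection{Berger-Tung Rates}
Consider the test channel $\bm X+\check{\bm Z}$, where $\check{\bm Z}\sim\mathcal N(0,N)$ is independent of $(\bm Y,\bm Z)$ and $N=\diag(N_1,\dots,N_K)$. For Gaussian interference, its output has the precision matrix
\begin{align}
 \Phi_P(N)=(Q+N+P\,\Pi_\cV)^{-1}.
\end{align}
Let $B$ have full row rank and kernel $\cV$. As $P\to\infty$, the matrix $\Phi_P(N)$ decreases to
\begin{align}
 \Phi(N)=B^T\big(B(Q+N)B^T\big)^{-1}B .
\end{align}
The best estimate from $B(\bm Z+\check{\bm Z})$ has the distortion
\begin{align}
 d(N)=\tr\big[\Gamma\,(Q-Q\,\Phi(N)\,Q)\big]
\end{align}
and the BT bounds converge to
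\begin{align}
 R(\cS)\ge-\tfrac12\log\det\big(N_\cS\,\Phi(N)_\cS\big).
 \label{eq:BT}
\end{align}
Call a nonempty $\cS$ \emph{admissible} if no nonzero vector of $\cV$ is supported on $\cS$. These are the sets for which \eqref{eq:BT} is finite. For a common offset, they are the nonempty proper subsets of $\cK$. Let $\cR(\cD)$ be the set of $\bm R$ for which some diagonal $N\succ0$ satisfies $d(N)\le\cD$ and \eqref{eq:BT} for all admissible $\cS$.

\subsection{Main Results}
\begin{theorem}\label{thm:inner}
Consider a common offset and a tree covariance. For every $\cD>0$, all tuples in $\cR(\cD)$ are achievable with scalar lattices, dithering, and probabilistic shaping. The same codes work for every offset string.
\end{theorem}

\begin{theorem}\label{thm:outer}
For all $Q,\cV,\Gamma$ as above there is a $\cD_0>0$ such that the following holds. If $0<\cD\le\cD_0$ and $\bm R\notin\cR(\cD)$, then $\bm R$ is not achievable for Gaussian interference of any sufficiently large power $P$.
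\end{theorem}

Thus, for a tree covariance and $\cD\le\cD_0$, the set $\cR(\cD)$ is the rate region for an arbitrary common offset. It is also the limit of the rate regions for Gaussian offsets, where $n\to\infty$ is taken before $P\to\infty$. For $K=2$ it is the inner bound of~\cite{KP}. The same pattern of bounds on proper subsets appears in the lossless omniscience problem~\cite{CN}.

For symmetric sources, the threshold for the sum rate is explicit and does not depend on $K$. Let $\Pi=I-\bm 1\bm 1^T/K$.

\begin{theorem}\label{thm:sym}
Let $Q=\sigma^2I$, $\Gamma=\Pi/(K-1)$, and $0<\cD\le\sigma^2/7$. The minimum sum rate for an arbitrary common offset is
\begin{align}
 \frac K2\log\frac{\sigma^2}{\cD}+\frac{K\log K}{2(K-1)} .
 \label{eq:sym}
\end{align}
This is also the limit of the minimum sum rates for Gaussian offsets as $P\to\infty$.
\end{theorem}

The first term in \eqref{eq:sym} is the rate of $K$ WZ codes for a decoder that has the offset. Decoding the differences successively gives the second term $\frac12\log(2K)$, which is suboptimal for $K\ge3$. Some threshold is needed because rate zero suffices at $\cD=\sigma^2$.

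%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Scalar Lattices and Joint Decoding}
\label{sec:inner}
We prove Theorem~\ref{thm:inner}. Fix $\bm R\in\cR(\cD)$ and a corresponding $N$. Let $\bm\xi=\bm Z+\check{\bm Z}$, and let $\bm\zeta^\circ=(\xi_k-\xi_K)_{k<K}$.

Consider a lattice $\cL$ of integer vectors $\bm a$ with $\bm a^T\bm 1=0$. Write $h(\cL)$ for the joint differential entropy of the $\bm a^T\bm\xi$ over a basis of $\cL$, with $h(\{0\})=0$. For nonempty $\cB$, let $h_\cB$ be this entropy for the lattice of all such $\bm a$ supported on $\cB$. Define
\begin{align}
 \rho_k=R_k+\tfrac12\log(2\pi eN_k),\qquad \rho_0=\rho(\cK)-h_\cK .
\end{align}
Let $\cB=\cK\setminus\cS$ and $l\in\cB$. The precision matrix of $(\xi_k-\xi_l)_{k\ne l}$ is $\Phi(N)_{\cK\setminus\{l\}}$. Hence \eqref{eq:BT} states that $\rho(\cS)\ge h_\cK-h_\cB$, or
\begin{align}
 \rho(\cB)\le\rho_0+h_\cB\quad\text{for all nonempty }\cB\subseteq\cK .
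 \label{eq:rho}
\end{align}

\subsection{Model in a Finite Interval}
Let $M$ be prime, $A=\sqrt M$, and $\delta=A/M$. The quantizer alphabet $\delta\mathbb Z$ mod $A$ is identified with the field $\mathbb F_M$. In this section, $o(1)$ refers to $M\to\infty$. Encoder $k$ forms
\begin{align}
 X_k'=(X_k+D_k)\bmod A
\end{align}
with independent uniform dithers $D_k$. Following~\cite{Sener25}, it selects $U_k$ with the shaping $P(u|x')\propto q_k((u-x')\bmod A)$. We let $q_k$ be the density of $\check Z_k$ mod $A$.

The pairs $(X_k',U_k)$ are independent of each other and of $(\bm Y,\bm Z)$. The noise $\tilde Z_k=(U_k-X_k')\bmod A$ has the density
\begin{align}
 \frac{q_k(z)}{\delta\sum_u q_k((z+u)\bmod A)}=q_k(z)\big(1+O(e^{-cM})\big)
 \label{eq:flat}
\end{align}
for some $c>0$, by Poisson summation. It follows that
\begin{align}
 H(U_k|X_k')=\tfrac12\log(2\pi eN_k)-\log\delta+o(1).
 \label{eq:HU}
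\end{align}
Define the decoder noise $\bm\zeta$ with the entries, for $k<K$,
\begin{align}
 \zeta_k&=(U_k-D_k-U_K+D_K)\bmod A\nonumber\\
 &=(Z_k+\tilde Z_k-Z_K-\tilde Z_K)\bmod A .
 \label{eq:zeta}
\end{align}
The offset has cancelled. By \eqref{eq:flat}, the density $p$ of $\bm\zeta$ is within a factor $1+O(e^{-cM})$ of that of $\bm\zeta^\circ$ mod $A$.

\subsection{Integer Combinations on Trees}
A shared linear code permits errors that leave some integer combinations of the $U_k$ unchanged; cf.~\cite{Lim}. For trees, the worst combinations are differences within groups of encoders.

\begin{lemma}\label{lem:tree}
Let $\cL$ have rank $i$ and be supported on $\cB$. There is a partition of $\cB$ into $|\cB|-i$ nonempty sets $\cB_l$ such that $\sum_l h_{\cB_l}\le h(\cL)$.
\end{lemma}

\begin{proof}
The ranks on both sides agree, so we compare covariance determinants, denoted by $\det\cL$. Attach $\check Z_k$ as a new edge at node $k$, so each $\xi_k$ sits at a leaf. We use induction on $|\cB|$ over all trees whose leaf edges have positive variance. The case $|\cB|=1$ is trivial.

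The subtree spanned by $\cB$ has two leaves, say 1 and 2, whose paths meet before any other leaf joins them. For $|\cB|=2$, split the connecting path at an inner node. Let $w_1,w_2>0$ be the variances of the two paths. Then
\begin{align}
 \mathrm{Var}[\bm a^T\bm\xi]=w_1a_1^2+w_2a_2^2+f(a_1+a_2,a_3,\dots)
\end{align}
for a non-negative quadratic form $f$. If $a_1$ or $a_2$ vanishes on $\cL$, make that leaf a singleton and apply induction. Otherwise, the Cauchy-Binet formula gives
\begin{align}
 \det\cL=\alpha+\beta_1w_1+\beta_2w_2+\gamma w_1w_2
\end{align}
with non-negative coefficients. Assume that $\beta_2\le\beta_1$.

Let $\cL'=\{\bm a\in\cL:a_2=0\}$. Extend a basis of $\cL'$ to one of $\cL$ by a vector whose entry $a_2=g$ is a nonzero integer. Comparing coefficients of $w_2$ gives $g^2\det\cL'=\beta_2+\gamma w_1$ for all values of $w_1$. Now delete leaf 2 and replace $w_1$ by $w=w_1w_2/(w_1+w_2)$. Determinants $\det'$ in this reduced tree satisfy
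\begin{align}
 (w_1+w_2)\det\nolimits'\cL'\le(w_1+w_2)\beta_2+\gamma w_1w_2\le\det\cL .
\end{align}
Apply induction to $\cL'$, which has rank $i-1$, and put leaf 2 into the group of leaf 1. This multiplies the group's determinant by $w_1+w_2$. Indeed, $\xi_1-\xi_2$ has this variance, and conditioning on it reduces $w_1$ to $w$. The other groups are unaffected.
\end{proof}

\subsection{Conditional Entropies}
Identify $\mathbb F_M^{K-1}$ with $\mathbb F_M^K/\spn(\bm 1)$ by taking differences as in \eqref{eq:zeta}. For a subspace $\cC$, the entropy of $\bm\zeta$ given its coset modulo $\delta\cC$ is
\begin{align}
 H_\cC=\E{\log\sum\nolimits_{\bm c\in\cC}p(\bm\zeta+\delta\bm c)\big/p(\bm\zeta)}
 \label{eq:HC}
\end{align}
where $p$ is extended periodically.

\begin{lemma}\label{lem:HC}
Let $\cS\ne\cK$, possibly empty. Suppose $\cC$ contains the unit vectors indexed by $\cS$ and has dimension $s=|\cS|+r\ge1$. Then, uniformly in $\cC$,
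\begin{align}
 H_\cC\le-s\log\delta+\rho(\cS)+r\rho_0+o(1).
 \label{eq:HCbound}
\end{align}
If $s=K-1$, we also have $H_\cC\le-s\log\delta+h_\cK+o(1)$.
\end{lemma}

\begin{proof}
Let $\Lambda=\cC+M\mathbb Z^{K-1}$. Replacing $\bm\zeta$ by $\bm\zeta^\circ$ mod $A$ changes \eqref{eq:HC} by $O(e^{-cM}\log M)$, so it suffices to bound $H(\bm\zeta^\circ|\bm\zeta^\circ\bmod\delta\Lambda)$. We use the inner product in which $\bm\zeta^\circ$ is standard Gaussian. Constants below depend only on $Q+N$.

The successive minima of $\Lambda$ satisfy $c\le\lambda_i\le CM$. By Minkowski's second theorem, their product is within constant factors of $M^{K-1-s}$. A reduced basis~\cite{LLL} has Gram-Schmidt lengths $b_i$ within constant factors of $\lambda_i$. Recovering the basis coefficients from last to first gives
\begin{align}
 H(\bm\zeta^\circ|\bm\zeta^\circ\bmod\delta\Lambda)\le\sum\nolimits_i\eta(\delta b_i)
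 \label{eq:GS}
\end{align}
where $\eta(b)=h(G)-h(G\bmod b)$ for a standard Gaussian $G$. We have $\eta(b)-\log(\sqrt{2\pi e}/b)\to0$ as $b\to0$, and $\eta(b)\to0$ as $b\to\infty$. Fix a large constant $L$.

Suppose $\lambda_s>L$. The sum in \eqref{eq:GS} is at most a constant plus
\begin{align}
 \max_{0\le i<K}\big[-i\log\delta-\log(\lambda_1\cdots\lambda_i)\big].
\end{align}
For $i>s$ we have $\lambda_1\cdots\lambda_i\ge c'M^{i-s}$. Treating $i<s$, $i=s$, and $i>s$ in turn, we bound the sum by
\begin{align}
 -s\log\delta-\log\min(1/\delta,L,A)+C'.
\end{align}
Both claims follow if $L$ and $M$ are large.

Suppose $\lambda_s\le L$. For $i>s$, the $b_i$ are then of order $M$, so $\eta(\delta b_i)=o(1)$. Let $\mathcal E$ be the real span of the first $s$ basis vectors. It contains every vector of $\Lambda$ that is shorter than $\min_{i>s}b_i$. For large $M$, these include the unit vectors indexed by $\cS$. Thus the lattice $\cL$ of integer forms vanishing on $\mathcal E$ is supported on $\cB=\cK\setminus\cS$ and has rank $|\cB|-1-r$.

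The product $b_1\cdots b_s$ is at least the covolume $v$ of $\mathcal E\cap\mathbb Z^{K-1}$. A unimodular change of coordinates shows that $\frac s2\log(2\pi e)-\log v=h_\cK-h(\cL)$. Therefore
\begin{align}
 H_\cC\le-s\log\delta+h_\cK-h(\cL)+o(1).
\end{align}
This proves the second claim. Lemma~\ref{lem:tree} and \eqref{eq:rho} give
\begin{align}
 h(\cL)\ge\rho(\cB)-(r+1)\rho_0=h_\cK-\rho(\cS)-r\rho_0
\end{align}
which proves the first.
\end{proof}

\subsection{Joint Decoding}
Fix $\epsilon>0$ and choose $M$ so that the $o(1)$ terms above are below $\epsilon/4$. For $k=0,\dots,K$, set
\begin{align}
 \ell_k=\lceil n(\rho_k-\log\delta+\epsilon)/\log M\rceil .
\end{align}
Draw independent uniform matrices over $\mathbb F_M$: a common $G_0$ of size $\ell_0\times n$, and $G_k$ of size $\ell_k\times\ell_0$ for $k\in\cK$. Suppose for now that encoder $k$ shapes symbol by symbol and sends $G_kG_0U_k^n$. Among all strings that match the messages, the decoder selects those for which \eqref{eq:zeta} has the largest density $p^n$.

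An error requires strings $e_1,\dots,e_K$ over $\mathbb F_M$, not all equal, with $G_kG_0e_k=0$. Moreover, their difference pattern $\bm c^n$ must satisfy $p^n(\bm\zeta^n+\delta\bm c^n)\ge p^n(\bm\zeta^n)$. The number of such patterns in $\cC^n$ is at most
\begin{align}
 \prod_{i=1}^n\sum_{\bm c\in\cC}\frac{p(\bm\zeta_i+\delta\bm c)}{p(\bm\zeta_i)}\le e^{n(H_\cC+\epsilon/4)} .
 \label{eq:count}
\end{align}
The inequality holds for all of the finitely many $\cC$ with probability tending to one. Let $\cB=\{k:G_0e_k=0\}$ and $\cS=\cK\setminus\cB$.

Suppose $\cB$ is empty. The pattern and the value of $G_0e_K$ determine all $G_0e_k$. These are nonzero, so the $G_k$ map them to zero with probability $M^{-\ell(\cK)}$. By \eqref{eq:count} and the second claim of Lemma~\ref{lem:HC}, the union bound is
\begin{align}
 e^{n(H_\cC+\epsilon/4)}M^{\ell_0-\ell(\cK)}\le Me^{-n\epsilon/2}
\end{align}
where $\cC$ is the whole space.

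Suppose $\cB$ is nonempty, and let $r$ be the dimension of the span of the $e_k-e_l$ with $k,l\in\cB$. The pattern then lies in $\cC^n$ for some $\cC$ as in Lemma~\ref{lem:HC}. The matrix $G_0$ must vanish on this span. For $k\in\cS$ and $l\in\cB$, the matrix $G_k$ must vanish on the nonzero vector $G_0(e_k-e_l)$. These events have joint probability at most $M^{-r\ell_0-\ell(\cS)}$. By \eqref{eq:HCbound} and \eqref{eq:count}, each pair $(\cB,\cC)$ contributes at most $e^{-n\epsilon/2}$.

The decoder thus recovers $\bm\zeta^n$ with probability tending to one, uniformly over the offset strings.

\subsection{Rate and Distortion}
We freeze part of each message, as in~\cite{YAG}. Consider the first
\begin{align}
 \ell_k'=\lfloor n(H(U_k|X_k')-\epsilon)/\log M\rfloor
\end{align}
symbols of $G_kG_0U_k^n$. Two distinct strings agree in these symbols with probability at most $M^{-\ell_k'}+M^{-\ell_0}$. The second term is exponentially smaller than the first, because \eqref{eq:rho} gives $\rho_0\ge\rho_k$. The leftover hash lemma~\cite{HILL} then states that these symbols approach, in total variation, a uniform string that is independent of $(X_k')^n$ and the matrices.

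We may therefore take these symbols from the shared randomness. Encoder $k$ draws $U_k^n$ from the shaping distribution conditioned on them, and sends the other $\ell_k-\ell_k'$ symbols. The joint law of all variables changes by a vanishing total variation. By \eqref{eq:HU}, the rate is at most $R_k+3\epsilon$ for large $n$.

Finally, the decoder applies to $\bm\zeta$ the linear estimator that is optimal for $\bm\zeta^\circ$. Its output is bounded for fixed $M$, so events of vanishing probability add vanishing distortion. Also, $\bm\zeta^\circ$ mod $A$ converges to $\bm\zeta^\circ$ in mean square as $A\to\infty$. By \eqref{eq:flat}, the distortion is $d(N)+o(1)$. This proves Theorem~\ref{thm:inner}.

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Outer Bounds}
\label{sec:outer}
Consider Gaussian interference of power $P$, so $\bm X$ has the precision matrix $\Theta_P=\Phi_P(0)$. Bold letters now denote strings of length $n$. We may fix all randomness of the code at a value with at most the average distortion, so the encoders are deterministic. Let $W=(W_1,\dots,W_K)$ and
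\begin{align}
 \bm m=\E{\Theta_P\bm X|W},\qquad J=\Gr{\bm m}.
\end{align}
We assume that all $J_{kk}>0$, which will hold at small distortion.

\subsection{Scores of the Messages}
For $0<t<1/\|\Theta_P\|$, write $\bm X=\bm V+\sqrt t\,\bm G$. Here $\bm G$ is standard Gaussian, and $\bm V$ is independent of $\bm G$ with i.i.d. Gaussian columns of covariance $C^V=\Theta_P^{-1}-tI$. The messages are independent given $\bm V$. Such remote sources are used in~\cite{WTV,WCW,Oohama}.

Let $g_k$ and $H_k$ be the gradient and Hessian of $\log P(W_k|V_k)$ with respect to $V_k\in\mathbb R^n$. We have
\begin{align}
 g_k=\E{G_k|\bm V,W}/\sqrt t .
 \label{eq:g}
\end{align}
The higher derivatives are polynomials in conditional moments of $G_k$, so they have finite moments of all orders. Differentiating $\sum_wP(w|v)=1$ gives $\E{g_k|\bm V}=0$ and $\E{\tr H_k}=-\E{|g_k|^2}$. Define
\begin{align}
 j_k(t)=\tfrac1n\E{|g_k|^2},\qquad \nu_k(t)=1/j_k(t)-t
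\end{align}
and let $j$ and $\nu$ be the corresponding diagonal matrices. Then $\Gr{\bm g}=j$. Since $\E{\bm G|\bm X}=\sqrt t\,\Theta_P\bm X$, we also have
\begin{align}
 \E{\bm g|W}=\bm m,\qquad \E{\bm V|W}=C^V\bm m .
 \label{eq:means}
\end{align}
In particular, $J_{kk}\le j_k\le1/t$. The next lemma collects standard relations of de Bruijn and Stam type; cf.~\cite{WCW,Oohama}.

\begin{lemma}\label{lem:score}
The functions $\nu_k$ are positive and non-decreasing, and
\begin{align}
 \frac2nH(W_k|V_k)&\ge\int_0^t\frac{ds}{s+\nu_k(s)}\label{eq:fine}\\
 \E{\|H_k/j_k+I\|_F^2}&=n\,\nu_k'(t)\label{eq:hess}\\
 J&\preceq\Phi_P(\nu(t)).\label{eq:stam}
\end{align}
\end{lemma}

\begin{proof}
The probability $P(w|v)$ solves $\partial_tP=\frac12\nabla^2P$, and the density of $V_k$ solves the same equation with the opposite sign. For a function $\varphi$ of $(t,W_k,V_k)$, integration by parts gives
\begin{align}
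 \tfrac{d}{dt}\E{\varphi}=\E{\partial_t\varphi-\tfrac12\nabla^2\varphi-g_k^T\nabla\varphi}
\end{align}
where $\nabla^2$ is the Laplacian. The choices $\varphi=-\log P(W_k|V_k)$ and $\varphi=|g_k|^2$ yield
\begin{align}
 \tfrac d{dt}H(W_k|V_k)=\tfrac n2j_k,\qquad n\,j_k'=-\E{\|H_k\|_F^2}.
\end{align}
This proves \eqref{eq:fine} and \eqref{eq:hess}, so $\nu_k$ is non-decreasing. If $\nu_k(t)=0$, then \eqref{eq:fine} would give an infinite entropy.

Next, $\bm V+j^{-1}\bm g$ has the Gram matrix $C^V+j^{-1}=\Phi_P(\nu)^{-1}$. By \eqref{eq:means}, its conditional mean given $W$ is $\Phi_P(\nu)^{-1}\bm m$. Taking a conditional mean cannot increase a Gram matrix, which gives \eqref{eq:stam}.
\end{proof}

\subsection{An Entropy Bound}
A score with a nearly constant Hessian is nearly Gaussian. We use the following form of an estimate of Ledoux, Nourdin, and Peccati~\cite{LNP}, and include the short proof.

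\begin{lemma}\label{lem:stein}
Let the vector $F$ and the symmetric matrix $\tau$ be square integrable, with $\E{F^T\varphi(F)}=\E{\tr(\tau\nabla\varphi(F))}$ for all smooth vector fields $\varphi$ of compact support. Let $G$ be standard Gaussian and independent of $(F,\tau)$. For any constant $\Lambda\succeq0$,
\begin{align}
 D\big(P_{F+G}\,\big\|\,\mathcal N(0,\Lambda+I)\big)\le\tfrac14\E{\|\tau-\Lambda\|_F^2}.
\end{align}
\end{lemma}

\begin{proof}
Let $F_c=F+\sqrt c\,G$ have the score $\psi_c$. The hypothesis and Gaussian integration by parts give
\begin{align}
 F_c+(\Lambda+cI)\psi_c=\E{(\tau-\Lambda)G\,|\,F_c}/\sqrt c .
\end{align}
The Fisher information of $F_c$ relative to $\mathcal N(0,\Lambda+cI)$ is thus at most $c^{-3}\,\E{\|\tau-\Lambda\|_F^2}$. By de Bruijn's identity, the divergence is half the integral of this information over $c\ge1$.
\end{proof}

\subsection{Rates of Subsets}
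Fix a nonempty $\cS$, let $\cB=\cK\setminus\cS$, and define
\begin{align}
 \Sigma_0&=\big(((C^V)^{-1})_\cS\big)^{-1}\\
 \Sigma&=\big(\Phi_P(\nu(t))_\cS\big)^{-1}-tI-\nu(t)_\cS .
 \label{eq:Sigma}
\end{align}
Observe that $\Sigma_0$ is the conditional covariance of $\bm V_\cS$ given $\bm V_\cB$. Similarly, $\Sigma$ is its conditional covariance given $\bm V_\cB$ plus independent Gaussian noise of covariance $j_\cB^{-1}$. Let $1+x$ be the largest eigenvalue of $\Sigma_0^{-1}\Sigma$.

\begin{lemma}\label{lem:key}
For all $n$ and $0<t<1/\|\Theta_P\|$, we have
\begin{align}
 2R(\cS)\ge{}&\sum_{k\in\cS}\int_0^t\frac{ds}{s+\nu_k(s)}-\log\det(I-\Sigma J_\cS)\nonumber\\
 &-\frac{x^2}2\sum_{k\in\cB}\nu_k'(t).
 \label{eq:key}
\end{align}
\end{lemma}

\begin{proof}
Write $\bm V_\cS=L\bm V_\cB+\tilde{\bm V}$ with $L=C^V_{\cS\cB}(C^V_\cB)^{-1}$. The columns of $\tilde{\bm V}$ are i.i.d. $\mathcal N(0,\Sigma_0)$ and independent of $(\bm V_\cB,W_\cB)$. The score of $\bm V_\cB$ given $W_\cB$, and its Gram matrix, are
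\begin{align}
 \bm s=\bm g_\cB-(C^V_\cB)^{-1}\bm V_\cB,\qquad S=j_\cB+(C^V_\cB)^{-1}.
\end{align}
Define $\bm T=\tilde{\bm V}-LS^{-1}\bm s$, or $\bm T=\bm V$ if $\cB$ is empty. We have $\Gr{\bm T}=\Sigma_0+LS^{-1}L^T=\Sigma$. Since $\bm T$ is a function of $(\bm V,W_\cB)$,
\begin{align}
 nR(\cS)&\ge H(W_\cS|\bm V,W_\cB)+I(\bm V;W_\cS|W_\cB)\nonumber\\
 &\ge\sum_{k\in\cS}H(W_k|V_k)+h(\bm T|W_\cB)-h(\bm T|W).
 \label{eq:chain}
\end{align}
By \eqref{eq:means}, $\mathrm E[\tilde{\bm V}|W]=\Sigma_0\bm m_\cS$ and $\E{\bm s|W}=-L^T\bm m_\cS$. Hence $\E{\bm T|W}=\Sigma\bm m_\cS$, and the maximum entropy theorem gives
\begin{align}
 h(\bm T|W)\le\tfrac n2\log\det\big(2\pi e(\Sigma-\Sigma J_\cS\Sigma)\big).
 \label{eq:upper}
\end{align}

For the other entropy, let $\Psi=\Sigma_0^{-1/2}LS^{-1}$ and $F=-\Psi\bm s$. Then $\Sigma_0^{-1/2}\bm T$ is $F$ plus independent standard Gaussian noise. Given $W_\cB$, integration by parts in $\bm V_\cB$ shows that Lemma~\ref{lem:stein} applies with $\tau=-\Psi(\nabla\bm s)\Psi^T$. Choose $\Lambda=\Psi S\Psi^T$, so that $\|\Lambda\|=x$ and
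\begin{align}
 \tau-\Lambda=-\Psi j_\cB^{1/2}\diag(H_k/j_k+I)_{k\in\cB}\,j_\cB^{1/2}\Psi^T .
\end{align}
We have $\|\Psi j_\cB^{1/2}\|^2\le x$ because $j_\cB\preceq S$. Average Lemma~\ref{lem:stein} over $W_\cB$, and use \eqref{eq:hess} and $\Gr{\bm T}=\Sigma$, to obtain
\begin{align}
 h(\bm T|W_\cB)\ge\frac n2\log\det(2\pi e\Sigma)-\frac{nx^2}4\sum_{k\in\cB}\nu_k'(t).
 \label{eq:lower}
\end{align}
Now insert \eqref{eq:fine}, \eqref{eq:upper}, and \eqref{eq:lower} into \eqref{eq:chain}.
\end{proof}

\subsection{Small Distortion}
We prove Theorem~\ref{thm:outer}. The idea is that the losses in \eqref{eq:key} are linear in the distortion that a code wastes. A Gaussian test channel converts the same amount into rate with a slope of order at least $1/\cD$.

Let $\Theta=\Phi(0)$ and $\Omega=Q\Gamma Q+\Pi_\cV$. One checks that $\Omega\succ0$, $\Gamma=\Theta\Omega\Theta$, and $\Gr{(\Theta_P-\Theta)\bm X}=\Theta_P-\Theta$. Consider a code with distortion at most $\cD+\epsilon$. Estimating $\Theta_P\bm X$ by $\Theta\hat{\bm X}$ shows that
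\begin{align}
 \tr[\Omega(\Theta_P-J)]\le\cD'
 \label{eq:Dprime}
\end{align}
where $\sqrt{\cD'}=\sqrt{\cD+\epsilon}+\sqrt{\tr[\Omega(\Theta_P-\Theta)]}$. Define
\begin{align}
 d_P(N)&=\tr[\Omega(\Theta_P-\Phi_P(N))]\\
 f_\cS(N)&=-\log\det\big(N_\cS\,\Phi_P(N)_\cS\big).
\end{align}
On the cube $0\preceq N\preceq I$, the functions $\Phi_P$ and $d_P$ converge uniformly to $\Phi$ and $d$.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $Q,\cV,\Gamma$. On the cube, we have $\Phi(I)\preceq\Phi_P\preceq Q^{-1}$. Also, $-\partial\Phi_P/\partial N_k$ is the outer product of the $k$-th column of $\Phi_P$ with itself. Since all singletons are admissible, it follows that
\begin{align}
 c\le\partial d_P/\partial N_k\le C .
 \label{eq:slope}
\end{align}
Moreover, $\log\det\Phi_P(N)_\cS$ is $C$-Lipschitz on the cube for admissible $\cS$.

Suppose $\cD'$ is small. Then \eqref{eq:Dprime} implies $J_{kk}>0$. Let $t_0=1/(4\|Q^{-1}\|)$. By \eqref{eq:stam}, we have $d_P(\nu(t))\le\cD'$ for $t\le2t_0$. The function $d_P$ is increasing, so \eqref{eq:slope} gives $\nu_k(t)\le C\cD'\le1/2$. Define
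\begin{align}
 N^0=\nu(t_0),\qquad \omega=\cD'-d_P(N^0)\ge0 .
\end{align}
By \eqref{eq:slope}, $\tr[\nu(2t_0)-N^0]\le C\omega$. The mean value theorem thus gives a $t\in[t_0,2t_0]$ with $\tr\nu'(t)\le C\omega$. For this $t$, \eqref{eq:stam} and \eqref{eq:Dprime} also give
\begin{align}
 0\preceq\Phi_P(\nu(t))-J\preceq C\omega I .
 \label{eq:gap}
\end{align}

Let $\cS$ be admissible. Then $\|\Sigma\|\le C$ and $x\le C$. By \eqref{eq:Sigma}, the matrix $I-\Sigma^{1/2}\Phi_P(\nu)_\cS\Sigma^{1/2}$ has all eigenvalues at least $t/(t+\|\Sigma\|)$, and its determinant is $\det((tI+\nu_\cS)\Phi_P(\nu)_\cS)$. Concavity of $\log\det$ and \eqref{eq:gap} yield
\begin{align}
 \log\det(I-\Sigma J_\cS)\le\log\det\big((tI+\nu_\cS)\Phi_P(\nu)_\cS\big)+C\omega .
\end{align}
Since $\nu_k$ is non-decreasing, we further have
\begin{align}
 \int_0^t\frac{ds}{s+\nu_k(s)}&\ge\log\frac{t_0+N_k^0}{N_k^0}+\log\frac{t+\nu_k(t)}{t_0+\nu_k(t)}\nonumber\\
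 &\ge\log\frac{t+\nu_k(t)}{N_k^0}-C\omega .
\end{align}
Lemma~\ref{lem:key} and the Lipschitz property now give
\begin{align}
 2R(\cS)\ge f_\cS(N^0)-C\omega .
 \label{eq:loss}
\end{align}

Set $N=N^0+c_1\omega I$, where the constant $c_1>0$ is so small that \eqref{eq:slope} gives $d_P(N)\le\cD'$. We have $N_k\le C\cD'$, and hence $\log(N_k/N_k^0)\ge c_1\omega/N_k\ge c\,\omega/\cD'$. Therefore
\begin{align}
 f_\cS(N)\le f_\cS(N^0)-c\,\omega/\cD'+C\omega .
 \label{eq:gain}
\end{align}
Compare \eqref{eq:loss} and \eqref{eq:gain}. There is a $\cD_0>0$ such that $\cD'\le2\cD_0$ implies $2R(\cS)\ge f_\cS(N)$. The same $N$ serves all admissible $\cS$.

Finally, let $\cD\le\cD_0$, and suppose $\bm R$ is achievable along a sequence $P\to\infty$. Choose codes with $\epsilon\to0$, so $\cD'\to\cD$. The resulting $N$ lie in the cube, and the bounds for singletons keep their entries away from zero. Any limit point shows that $\bm R\in\cR(\cD)$. This proves Theorem~\ref{thm:outer}.

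\subsection{Symmetric Sources}
We prove Theorem~\ref{thm:sym} and scale to $\sigma^2=1$. For achievability, choose all $N_k=\cD/(1-\cD)$. The bounds \eqref{eq:BT} become
\begin{align}
 2R(\cS)\ge|\cS|\log(1/\cD)-\log(1-|\cS|/K).
\end{align}
For equal rates, the strongest bound has $|\cS|=K-1$. Theorem~\ref{thm:inner} thus gives \eqref{eq:sym}.

For the converse, concatenate the $K!$ permuted versions of a code. This preserves the sum rate and distortion. It makes the $R_k$ equal, say to $R$, and the $\nu_k$ equal, say to a scalar function $\nu$. It also makes $J$ permutation invariant.

Write the minimum distortion for these encoders as $a/(1+a)$. Since $\Pi\Theta_P=\Pi$ and $J\preceq\Theta_P$, we have $J=\Pi/(1+a)+O(1/P)$, with equality on the range of $\Pi$. Hence \eqref{eq:stam} gives $u(t):=a-\nu(t)\ge0$. For $\cD\le1/7$ and small $\epsilon$, we have $a\le0.17$.

Let $u_0=u(1/4)$, and choose $t\in[1/4,1/2]$ with $\nu'(t)\le4u_0$. Apply Lemma~\ref{lem:key} with $|\cS|=K-1$. The following identities hold up to terms that vanish as $P\to\infty$, uniformly over the codes. The matrix $\Pi_\cS$ has the eigenvalue $1/K$ once and the eigenvalue 1 otherwise. An eigenvalue $\lambda$ corresponds to the eigenvalues $(1-t)/\lambda$ of $\Sigma_0$ and $(1+\nu)/\lambda-t-\nu$ of $\Sigma$. We compute
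\begin{align}
 \det(I-\Sigma J_\cS)&=\frac1K\left(\frac{t+a}{1+a}\right)^{K-1}\left(1+\frac{(K-1)u(t)}{t+a}\right)\\
 x&=\frac{K-1}K\cdot\frac{t+\nu(t)}{1-t}.
\end{align}
In particular, $x^2\le(K-1)(1+2a)^2/4$. Since $u$ is non-increasing, we also have
\begin{align}
 \int_0^t\frac{ds}{s+\nu(s)}\ge\log\frac{t+a}a+u_0\int_0^{1/4}\frac{ds}{(s+a)^2}.
\end{align}
Inserting these expressions into \eqref{eq:key} gives
\begin{align}
 2R\ge{}&\log\frac{1+a}a+\frac{\log K}{K-1}-o(1)\nonumber\\
 &+u_0\left[\frac1a-\frac2{a+1/4}-\frac{(1+2a)^2}2\right].
\end{align}
The bracket decreases on $(0,0.17]$ and exceeds $0.2$ at $a=0.17$. Since $a/(1+a)\le\cD+\epsilon$, letting $\epsilon\to0$ and $P\to\infty$ gives \eqref{eq:sym}.

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}
\label{sec:concl}
Dithered scalar lattices with probabilistic shaping achieve the entire low-distortion rate region for Gaussian tree sources with an arbitrary common offset. The modulo structure removes the one BT bound that diverges, and no code can improve on the others. The outer bound extends to general covariance matrices and interference subspaces.

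Several questions remain open. We have not determined the region above the distortion threshold, where time-sharing must be included. For covariances without a tree structure, Lemma~\ref{lem:tree} can fail, and we do not know if the outer bound is tight. Finally, our decoder searches over random linear codes, and it would be useful to approach \eqref{eq:sym} with polar codes.

\end{document}
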